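# APPROXIMATE CONVEXITY OF PROBABILISTIC CONSTRAINTS WITH A LOG-CONCAVE TECHNOLOGY MATRIX HAVING SIMILAR ROWS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constraint $\mathsf P(Ax\le\beta)\ge1-\varepsilon$ is studied for a system of $m$ rows whose coefficients have a joint log-concave distribution. If the rows have the same distribution up to location and scale, every convex combination of feasible points violates the system with probability at most $(3\log m+6)\varepsilon$. No symmetry, smoothness or independence is assumed, and the order of the factor is optimal up to $\log\log m$. If only the covariance matrices of the rows are proportional, within a ratio $\kappa$, the factor is $O(\kappa\log^2(m/\varepsilon))$ for $\varepsilon\le1/e$. Exact convexity can fail for all $0<\varepsilon\le1/2$, already for one two-sided constraint with a symmetric log-concave distribution.

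## 1 Introduction

Let $A$ be a random $m\times n$ matrix and $\beta$ a random $m$-component vector. Our subject is the function

$$G(x)=\mathsf P(Ax\le\beta)\tag{1.1}$$

together with the problem

$$G(x)\ge1-\varepsilon,\qquad x\in X,\qquad \min f(x),\tag{1.2}$$

where $X$ is a convex set, $f$ is a convex function and $0<\varepsilon<1$. We call $1-G(x)$ the *risk* of $x$ and write $S(\varepsilon)$ for the set of points of risk at most $\varepsilon$.

If only $\beta$ is random, $S(\varepsilon)$ is convex for every log-concave distribution (Prékopa [16]). For random $A$, Prékopa [17] proved convexity for $\varepsilon\le1/2$ in two normal models. In one, the cross-covariance matrices of the columns are proportional. In the other, the rows are independent and have proportional covariance matrices. We ask what remains of these theorems for general log-concave distributions.

For a single row with a symmetric log-concave distribution, convexity follows from a theorem of Meyer and Reisner [14]; see [9]. Two-sided normal constraints are treated in [13]. For several rows, convexity at sufficiently small risk has been proved under special assumptions: independent normal rows [4], elliptical distributions [1], [10], and certain copula and mixture models [20]. Convex inner approximations are developed in [2], [15].

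For general log-concave matrices we know of only two bounds on the risk of a point of $\operatorname{conv}S(\varepsilon)$. Carathéodory's theorem gives $(n+1)\varepsilon$. Grünbaum's inequality, applied to each row, gives $em\varepsilon$ (compare [5]). Without a relation between the rows, a linear loss is unavoidable. Indeed, let $\beta=0$ and $A=\operatorname{diag}(\varepsilon-V_1,\dots,\varepsilon-V_m)$, where the $V_i$ are independent and uniform on $[0,1]$. The unit vectors have risk $\varepsilon$, while their mean has risk $1-(1-\varepsilon)^m$.

A distribution is called *log-concave* if it has a log-concave density on some affine subspace. **Throughout the paper the joint distribution of $A$ and $\beta$ is log-concave.** Deterministic rows are included in the definition of $X$. We write the other rows as

$$(A_i,-\beta_i)=M_i+s_i\xi_i,\qquad i=1,\dots,m,\tag{1.3}$$

with constant row vectors $M_i$, constants $s_i>0$ and random row vectors $\xi_i$ of expectation zero. Two conditions will be considered.

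* **Condition I.** The vectors $\xi_1,\dots,\xi_m$ have the same distribution.
* **Condition II.** There are a positive semidefinite matrix $C$ and a number $\kappa\ge1$ such that $C\preceq\operatorname{Cov}\xi_i\preceq\kappa C$ for every $i$.

Both models of [17] satisfy Condition I, which implies Condition II with $\kappa=1$. Neither condition restricts the dependence between rows.

In Section 2 we show that the loss is logarithmic under Condition I and at most a squared logarithm, times $\kappa$, under Condition II. The number of variables plays no role. Section 3 contains the lower bound and the two-sided counterexample. Section 4 gives explicit convex programs, for independent rows and, at the price of a small inflation of the noise, for dependent rows.

We rely on the following known results.

**THEOREM 1** (Prékopa [16]). *Let $\nu$ be a log-concave distribution, let $Q_1,\dots,Q_m$ be convex sets, and let $\lambda_1,\dots,\lambda_m$ be positive numbers with sum $1$. Then*
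$$\nu(\lambda_1Q_1+\dots+\lambda_mQ_m)\ge\prod_i\nu(Q_i)^{\lambda_i}.$$

In particular, the distribution function of $\nu$ is log-concave. Log-concavity is also preserved by affine maps and by conditioning on a convex set (see [12]).

**THEOREM 2** (Grünbaum [3]; in this form [12]). *A closed half-space containing the expectation of a log-concave distribution has probability at least $1/e$.*

**THEOREM 3** (Klartag and Lehec [8]). *There is an absolute constant $K$ such that every log-concave density on $\mathbb R^r$ with covariance matrix $\Gamma$ is bounded by $K^r(\det\Gamma)^{-1/2}$.*

We also need three facts about a real log-concave variable $Y$ with standard deviation $\sigma>0$. Its density is at most $1/\sigma$ [12]. We have $\mathsf P(Y-\mathsf EY\ge u\sigma)\le e^{1-u}$ [12]. If $Y\ge0$, then $\sigma\le\mathsf EY$ [6]. Logarithms are natural, and $K_1,K_2,\dots$ denote absolute constants.

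## 2 Approximate convexity theorems for the function (1.1)

Put $z=(x',1)'$ and $b_i=-M_iz/s_i$. Both $z$ and $b$ are affine functions of $x$, and the risk of $x$ equals

$$R(z,b)=\mathsf P(\xi_iz>b_i\text{ for some }i).$$

Multiplying $(z,b)$ by a positive number does not change $R$. Hence every $x\in\operatorname{conv}S(\varepsilon)$ gives a finite decomposition

$$(z,b)=\sum_j(z^j,b^j),\qquad R(z^j,b^j)\le\varepsilon\quad\text{for all }j.\tag{2.1}$$

Let $d$ denote the dimension of the vectors $\xi_i$. Under Condition II they lie in the range of $C$. After a linear change of coordinates, which may lower $d$, we can then take $C=I$. The vector $z$ remains an affine function of $x$.

Both theorems of this section come from one lemma. Its proof merges the $m$ rows into a single row, using weights supplied by a separating hyperplane. It then selects a few terms of (2.1) by cuts through centres of gravity, a device taken from Levin's minimization method [11].

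**LEMMA.** *Suppose that (2.1) holds and that $R(z,b)>(J+1)\varepsilon$ for a positive integer $J$. Put*
$$q=\inf\{t:\ \mathsf P(\xi_iz>t)\le(J+1)\varepsilon\text{ for some }i\}.$$
*Let $\nu$ be any log-concave distribution on the space of row vectors $y\in\mathbb R^d$. Then there are polyhedra $Q_1,\dots,Q_m$, each defined by $J+1$ linear inequalities, such that*

$$\mathsf P(\xi_i\in Q_i)\ge\varepsilon/m,\qquad i=1,\dots,m,\tag{2.2}$$

$$\min_i\nu(Q_i)\le(1-1/e)^J\,\nu\{y:yz\ge q\}.\tag{2.3}$$

PROOF. Note that $(J+1)\varepsilon<1$. Keep $z$ fixed and consider
$$\mathcal C=\{c\in\mathbb R^m:\ R(z,c)\le(J+1)\varepsilon\}.$$
This is an upper level set of the distribution function of $(\xi_1z,\dots,\xi_mz)$. It is nonempty and closed, and it is convex by Theorem 1. Since $b\notin\mathcal C$, there is a vector $\lambda\ne0$ with

$$\tau:=\inf_{c\in\mathcal C}\lambda'c>\lambda'b.\tag{2.4}$$

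Increasing a component of a point of $\mathcal C$ keeps it in $\mathcal C$, so $\lambda\ge0$. We normalize $\lambda$ to have sum $1$. Every component of every $c\in\mathcal C$ is at least $q$, hence $\tau\ge q$.

We construct polyhedra $D_0\supset D_1\supset\dots\supset D_J$, starting from $D_0=\{y:yz\ge\tau\}$. Suppose that $\nu(D_k)>0$, and let $\bar y$ be the expectation of $\nu$ conditioned on $D_k$. By (2.1) and (2.4),
$$\sum_j(\bar yz^j-\lambda'b^j)=\bar yz-\lambda'b\ge\tau-\lambda'b>0.$$
Select an index $j$ with $\bar yz^j>\lambda'b^j$, and put
$$D_{k+1}=D_k\cap\{y:\ yz^j\le\lambda'b^j\}.$$
This set is disjoint from the half-space $\{y:yz^j\ge\bar yz^j\}$. Theorem 2 therefore gives $\nu(D_{k+1})\le(1-1/e)\nu(D_k)$. If $\nu(D_k)=0$, select any $j$; the same inequality holds. Thus

$$\nu(D_J)\le(1-1/e)^J\,\nu\{y:yz\ge q\}.\tag{2.5}$$

Let $B$ be the event that $\xi_iz^j\le b^j_i$ for all $i$ and all selected $j$. At most $J$ indices were selected, so $\mathsf P(B)\ge1-J\varepsilon>\varepsilon$. Hence for each $i$ there is a smallest number $c_i$ with
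$$\mathsf P(B\cap\{\xi_iz>c_i\})\le\varepsilon/m.$$
By minimality, $\mathsf P(B\cap\{\xi_iz\ge c_i\})\ge\varepsilon/m$. Consequently the polyhedra
$$Q_i=\{y:\ yz\ge c_i,\ \ yz^j\le b_i^j\text{ for all selected }j\}$$
satisfy (2.2).

Furthermore $R(z,c)\le J\varepsilon+m\cdot\varepsilon/m$, so $c\in\mathcal C$ and $\lambda'c\ge\tau$. Averaging the defining inequalities of the $Q_i$ with the weights $\lambda_i$, we obtain
$$\sum_{i:\lambda_i>0}\lambda_iQ_i\subset D_J.$$
By Theorem 1, $\min_i\nu(Q_i)\le\nu(D_J)$. Together with (2.5) this proves (2.3). $\square$

**THEOREM 4.** *If $(A,\beta)$ has a log-concave distribution satisfying Condition I, then*
$$\operatorname{conv}S(\varepsilon)\subset S\big((3\log m+6)\,\varepsilon\big).$$

PROOF. Suppose that (2.1) holds and $R(z,b)>(3\log m+6)\varepsilon$. Then $\varepsilon<1/e$.

Theorem 2 gives $\mathsf P(\xi_iz^j\ge0)\ge1/e$, so every $b_i^j$ is nonnegative and $b\ge0$. As $R(z,b)>0$, the identically distributed variables $\xi_iz$ are not almost surely zero. Being log-concave with expectation zero, they have a density.

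Apply the Lemma with $J+1=\lfloor3\log m+6\rfloor$, taking for $\nu$ the common distribution of the $\xi_i$. Then $\nu\{y:yz\ge q\}=(J+1)\varepsilon$, and (2.2), (2.3) yield
$$1\le m(J+1)(1-1/e)^J.$$
But $J>3\log m+4$ and $1-1/e<e^{-11/24}$. The right-hand side is therefore smaller than
$$(J+1)e^{-J/8-4/3}\le8e^{-7/8-4/3}<1.$$
This contradiction proves the assertion. $\square$

In the next theorem the rows may have entirely different distributions.

**THEOREM 5.** *If $(A,\beta)$ has a log-concave distribution satisfying Condition II and $\varepsilon\le1/e$, then*
$$\operatorname{conv}S(\varepsilon)\subset S\big(K_1\kappa\,\varepsilon\log^2(m/\varepsilon)\big).$$

PROOF. Take $C=I$. Put $L=\log(m/\varepsilon)\ge1$ and $\theta=(K\sqrt{2\pi e})^{-1}$, where $K$ is the constant of Theorem 3. Let $\nu$ be the normal distribution with expectation zero and covariance matrix $\theta^2I/4$.

Let $\xi$ be one of the $\xi_i$, and let $Q=\{y:yu_l\le h_l,\ l=0,\dots,J\}$ satisfy $\mathsf P(\xi\in Q)\ge e^{-L}$. We claim that

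$$\nu(Q)\ge0.95^{J+1}\exp\big(-L-18\kappa L^2/\theta^2\big).\tag{2.6}$$

Denote by $a$ and $\Gamma$ the expectation and covariance matrix of $\xi$ conditioned on $Q$. Since $\xi$ has a density, $\Gamma$ is positive definite.

First we bound $a$. If $a\ne0$, Theorem 2 applied to the conditional distribution gives $\mathsf P(\xi a'/|a|\ge|a|)\ge e^{-L-1}$. The variable $\xi a'/|a|$ has expectation zero and standard deviation at most $\sqrt\kappa$. The tail bound of Section 1 now implies

$$|a|\le\sqrt\kappa\,(L+2)\le3\sqrt\kappa\,L.\tag{2.7}$$

Next, conditionally on $Q$, each variable $h_l-\xi u_l$ is nonnegative and log-concave. Its standard deviation does not exceed its expectation, so $h_l-au_l\ge(u_l'\Gamma u_l)^{1/2}$. Hence

$$Q\supset a+T,\qquad T=\{y:\ |yu_l|\le(u_l'\Gamma u_l)^{1/2},\ l=0,\dots,J\}.\tag{2.8}$$

Let $\gamma_1,\dots,\gamma_r$ be the eigenvalues of $\Gamma$ that are smaller than $\theta^2$. Project $\xi$ orthogonally onto the span of the corresponding eigenvectors. The projection has covariance matrix at least $I$, so its density is at most $K^r$ by Theorem 3. Its conditional density given $\xi\in Q$ is then at most $e^LK^r$, and the entropy of this density is at least $-L-r\log K$. The entropy is also at most $\frac12\sum_k\log(2\pi e\gamma_k)$, the value for the normal distribution with the same covariance matrix. Therefore

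$$\prod_{k=1}^r\frac{\theta}{\sqrt{\gamma_k}}\le e^L,\tag{2.9}$$

which is trivially true also when $r=0$.

Obtain $\Gamma_0$ from $\Gamma$ by lowering every eigenvalue larger than $\theta^2$ to $\theta^2$. Let $\nu_0$ be the centred normal distribution with covariance matrix $\Gamma_0/4$. Since $\Gamma_0\preceq\Gamma$, each of the symmetric strips defining $T$ has $\nu_0$-probability greater than $0.95$. By Šidák's inequality [19], the probability of their intersection is at least the product of their probabilities. Thus $\nu_0(T)\ge0.95^{J+1}$.

By $\Gamma_0\preceq\theta^2I$ and (2.9), the density of $\nu_0$ is everywhere at most $e^L$ times that of $\nu$. So $\nu(T)\ge e^{-L}\,0.95^{J+1}$. Finally, the symmetry of $T$ gives
$$\nu(a+T)=e^{-2|a|^2/\theta^2}\int_T\cosh(4ya'/\theta^2)\,d\nu(y)\ge e^{-2|a|^2/\theta^2}\nu(T).$$
With (2.7) and (2.8), this proves (2.6).

Now suppose that (2.1) holds and $R(z,b)>(J+1)\varepsilon$. Inequality (2.6) applies to every polyhedron furnished by the Lemma. By (2.3),
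$$0.95^{J+1}\exp\big(-L-18\kappa L^2/\theta^2\big)\le0.64^J.$$
This forces $J\le K_2\kappa L^2$. Choosing for $J$ the first integer above this bound, we conclude that $R(z,b)\le(K_2+2)\kappa L^2\varepsilon$. $\square$

## 3 Limits of the convexity theorems

The factor in Theorem 4 must grow with the number of rows, and at almost the stated rate.

**THEOREM 6.** *Let $n\ge2$ and $\varepsilon\le1/n$. There is a log-concave system with $n$ variables and $m\le(5n/\varepsilon)^n$ rows, satisfying Condition I, in which every unit vector has risk $\varepsilon$ and the mean of the unit vectors has risk at least $n\varepsilon/6$.*

PROOF. Put $N=\lceil4n/\varepsilon\rceil$. Let $V_j$ and $U_{jl}$, for $j=1,\dots,n$ and $l=1,\dots,N$, be independent and uniform on $[0,1]$. Take $\beta=0$. For each $k$, and each choice of indices $l_j\in\{1,\dots,N\}$ for $j\ne k$, include in $A$ the row whose $k$-th entry is $\varepsilon-V_k$ and whose other entries are $-U_{jl_j}$.

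There are $nN^{n-1}\le(5n/\varepsilon)^n$ rows. Each is uniformly distributed on a translate of the unit cube, so Condition I holds. The matrix is an affine function of a uniform point of a cube, hence it is log-concave.

The $j$-th unit vector violates the system exactly when $V_j<\varepsilon$. To treat the mean, put $W=\sum_j\min_lU_{jl}$. Then $\mathsf EW=n/(N+1)\le\varepsilon/4$, so $\mathsf P(W\le\varepsilon/2)\ge1/2$. The mean violates the system whenever $W\le\varepsilon/2$ and $V_k<\varepsilon/2$ for some $k$. Its risk is thus at least
$$\tfrac12\big[1-(1-\varepsilon/2)^n\big]\ge\tfrac12\big[n\varepsilon/2-(n\varepsilon)^2/8\big]\ge n\varepsilon/6.\qquad\square$$

Given a large $m$, take the largest $n$ with $(5n^3)^n\le m$, put $\varepsilon=n^{-2}$, and repeat rows if necessary. It follows that the factors in Theorems 4 and 5 cannot be replaced by $o(\log m/\log\log m)$. We have not closed the remaining gaps between the upper and lower bounds.

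One might still hope for exact convexity when the distribution is symmetric and there are only two rows. The simplest case is the two-sided constraint. It is convex for normal coefficients [13], and each of its two sides is convex for all symmetric log-concave coefficients [9], [14]. These two results have no common extension to symmetric log-concave distributions, however small the risk.

**THEOREM 7.** *There is a random vector $(U,V)$, distributed as a centred normal vector conditioned on $[-1,1]^2$, such that the set*
$$\{x\in\mathbb R^4:\ \mathsf P(x_3\le Ux_1+Vx_2\le x_4)\ge1-\varepsilon\}$$
*is nonconvex for every $0<\varepsilon\le1/2$. This two-row system satisfies Condition I.*

PROOF. Let the density $w(u,v)$ on the square be proportional to
$$\exp\big[-\alpha(\alpha^2u^2+\alpha uv+v^2)\big],$$
where $\alpha>0$ will be small. Condition I holds because $(U,V)$ and $(-U,-V)$ have the same distribution.

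Choose $t\in[0,1)$ with $\mathsf P(U>t)=\varepsilon$. For a constant $c$, let $\varphi(s)$ be the risk of the point $x(s)=(1,\,s,\,-t-cs,\,1)$. By symmetry, for small $s\ge0$,
$$\varphi(s)=\int_0^1\!\!\int_{1-sv}^1w\,du\,dv+\int_{-1}^1\!\int_{t-s(v-c)}^1w\,du\,dv.$$
Thus $\varphi(0)=\varepsilon$, and the right-hand derivatives at zero are
$$\varphi'(0)=\int_0^1v\,w(1,v)\,dv+\int_{-1}^1(v-c)\,w(t,v)\,dv,$$
$$\varphi''(0)=-\int_0^1v^2w_u(1,v)\,dv-\int_{-1}^1(v-c)^2w_u(t,v)\,dv.$$
Here $-w_u=\alpha^2(2\alpha u+v)w$.

Choose $c$ so that $\varphi'(0)=0$. As $\alpha\to0$ we have, uniformly in $t$, that $w\to1/4$, $c\to1/4$ and
$$\frac{4\varphi''(0)}{\alpha^2}\to\int_0^1v^3\,dv+\int_{-1}^1\Big(v-\frac14\Big)^2v\,dv=\frac14-\frac13<0.$$
Fix $\alpha$ so small that $\varphi''(0)<0$ for all $t\in[0,1)$. Then $\varphi(s_1)<\varepsilon$ for some $s_1>0$.

Now decrease $c$ slightly. The inequality $\varphi(s_1)<\varepsilon$ persists, while $\varphi'(0)$ becomes positive. So $x(0)$ and $x(s_1)$ are feasible, but $x(s)$ is infeasible for all sufficiently small $s>0$. $\square$

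## 4 Approximate solution of Problem (1.2) by convex programming

Replace $S(\varepsilon)$ in Problem (1.2) by its convex hull. The new problem is convex, and its optimal value does not exceed the original one. Theorems 4 and 5 bound the risk of each of its feasible points. Their proofs, however, do not give an efficient description of this hull. We now give explicit substitutes in two situations.

For $0<\delta<1$ let
$$\rho_\delta(Y)=\min_u\big[u+\delta^{-1}\mathsf E(Y-u)_+\big]$$
be the conditional value-at-risk of Rockafellar and Uryasev [18]. It is convex and nondecreasing in $Y$, and it can be estimated by simulation. It satisfies

$$\rho_\delta(Y)\le h\ \Longrightarrow\ \mathsf P(Y>h)\le\delta.\tag{4.1}$$

If $Y$ has a density, $\rho_\delta(Y)$ is its expectation conditioned on the upper tail of probability $\delta$. Theorem 2 therefore gives the known partial converse for log-concave $Y$ (compare [5]):

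$$\mathsf P(Y>h)\le\delta/e\ \Longrightarrow\ \rho_\delta(Y)\le h.\tag{4.2}$$

The first situation is the independent-row model of [17] without normality. Write $b_{(1)}\le\dots\le b_{(m)}$ for the ordered components of $b$.

**THEOREM 8.** *Suppose that the rows are independent and log-concave, that Condition I holds, and that $\varepsilon\le1/4$. Put $\delta=-e\log(1-\varepsilon)$. The inequalities*

$$\rho_{\delta/k}(\xi_1z)\le\frac{b_{(1)}+\dots+b_{(k)}}k,\qquad k=1,\dots,m,\tag{4.3}$$

*define a convex set $S^*$ of vectors $x$, and $S(\varepsilon)\subset S^*\subset S\big(4(1+\log m)\varepsilon\big)$.*

PROOF. Note that $\delta<4\varepsilon\le1$. The left-hand side of (4.3) is convex in $x$. The right-hand side, which we denote by $\bar b_k$, is a minimum of affine functions. Hence $S^*$ is convex.

Let $F$ be the distribution function of $\xi_1z$. If $x\in S(\varepsilon)$, log-concavity and independence give
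$$F(\bar b_k)^k\ge\prod_{i\le k}F(b_{(i)})\ge1-\varepsilon=e^{-\delta/e}.$$
So $1-F(\bar b_k)\le\delta/(ek)$, and (4.2) yields (4.3).

Conversely, let $x\in S^*$. Since $b_{(k)}\ge\bar b_k$, (4.1) gives $1-F(b_{(k)})\le\delta/k$. Summing over $k$, the risk of $x$ is at most $\delta(1+\log m)$. $\square$

For dependent rows we use the familiar constraint of [2], [15], with the rows scaled as in (1.3):

$$\rho_\delta\Big(\max_i(\xi_iz-b_i)\Big)\le0.\tag{4.4}$$

It is convex in $x$ and implies $x\in S(\delta)$. We can bound its conservatism if the noise is slightly inflated. Let $S_\eta(\varepsilon)$ denote the set $S(\varepsilon)$ for the system in which each $\xi_i$ is replaced by $(1+\eta)\xi_i$.

We use the following consequence of Klartag's isoperimetric inequality [7]. Let $Y$ be a $1$-Lipschitz function of a log-concave vector in $\mathbb R^r$ with unit covariance matrix. If $\mathsf P(Y>h)\le1/2$, then

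$$\mathsf E(Y-h)_+\le K_3\sqrt{\log(r+1)}\;\mathsf P(Y>h).\tag{4.5}$$

**THEOREM 9.** *Suppose that $(A,\beta)$ is log-concave and satisfies Condition II. Let $\varepsilon\le1/10$ and $\eta>0$, and assume that*
$$\delta=4K_3\,\varepsilon\,\eta^{-1}\sqrt{\kappa\log(m+1)}<1.$$
*Then every $x\in S_\eta(\varepsilon)$ satisfies (4.4).*

PROOF. Take $C=I$. If $z=0$, then $b\ge0$ and (4.4) holds. Let $z\ne0$ and put $h_i=b_i/(1+\eta)$, so that $R(z,h)\le\varepsilon$.

The variable $\xi_iz$ is nonnegative with probability at least $1/e$, and its density is at most $1/|z|$. Hence $h_i\ge(1/e-\varepsilon)|z|\ge|z|/4$. With $u=\eta|z|/4$ we get $b_i\ge h_i+u$. Consequently $Y=\max_i(\xi_iz-b_i)$ satisfies $\mathsf P(Y>-u)\le\varepsilon$.

The vector $(\xi_1z,\dots,\xi_mz)$ is a linear image of a log-concave vector with unit covariance matrix and dimension at most $m$. As a function of that vector, $Y$ has Lipschitz constant at most $\sqrt\kappa\,|z|$. By (4.5),
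$$\mathsf E(Y+u)_+\le K_3\sqrt{\kappa\log(m+1)}\,|z|\,\varepsilon=\delta u.$$
Therefore $\rho_\delta(Y)\le-u+\delta^{-1}\mathsf E(Y+u)_+\le0$. $\square$

Whether the guarantee of Theorem 4 can be attained efficiently for dependent rows without any inflation remains open.
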